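# Classical NDCG and Position-weighted Pair-wise Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin and Geng showed that the DCG error of the linear NDCG is a pair-wise loss. We determine how far this extends to the classical NDCG when pairs are weighted by their positions. For lists of length $N$, we find the best possible approximation factor exactly. It is asymptotic to $\ln^2N/\ln 2$, whereas the weights of LambdaRank and LambdaLoss lose a factor $\Omega(N)$. If the weights may also depend on the class sizes, we prove an exact identity for every discount. We also find the optimal order when the class sizes only select among a fixed number of weight tables.

## 1. Classical NDCG

Consider one query with $N\ge2$ instances, ranked without ties. Let $r_i\in\{0,\dots,L-1\}$ be the rating at position $i$. Given a strictly increasing gain $G$ and a discount $d_1\ge\dots\ge d_N$, put

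$$DCG=\sum_{i=1}^N G(r_i)\,d_i,\qquad \Delta DCG=DCG_\pi-DCG,\qquad \delta_t=d_t-d_{t+1},$$

where $DCG_\pi$ is the value of the ideal ranking. The linear measure $NDCG^\beta$ has $G(r)=r$ and $d_i=N-i$. The classical measure $NDCG^\alpha$ has $G(r)=2^r-1$ and $d_i=1/\log_2(i+1)$. Dividing by $DCG_\pi$ turns each statement below into one about $1-NDCG$.

A *table* is an array of real weights $w=(w_{ij})_{1\le i<j\le N}$. Its pair-wise loss is

$$R_w=\sum_{i<j}w_{ij}\,\bigl(G(r_j)-G(r_i)\bigr)\,I[r_i<r_j].$$

We say that $w$ has *factor $C$* on a family of rating sequences if every sequence in the family satisfies

$$\Delta DCG\le R_w\le C\,\Delta DCG .$$

Our lower bounds allow weights of either sign, and the tables we construct are non-negative. For a bipartite sequence $y\in\{0,1\}^N$ with $m$ positive instances, we write

$$\Delta(y)=\sum_{i\le m}d_i-\sum_i y_id_i,\qquad R_w(y)=\sum_{i<j}w_{ij}(1-y_i)y_j .$$

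Jin and Geng [1] proved that $w_{ij}=1$ has factor $1$ for $NDCG^\beta$. Forms of this identity also appear in [2, 3]. For $NDCG^\alpha$, Chen et al. [4] bounded the error from above by pair-wise losses. The two-sided bounds of Pu, Lian and Chen [5] for constant weights are a factor $\delta_1/\delta_{N-1}=\Theta(N\ln^2N)$ apart.

The standard non-constant tables also lose a factor $\Omega(N)$, however they are rescaled:

- LambdaRank [6] uses $w_{ij}=d_i-d_j$. The ratio $R_w/\Delta$ is $1$ on $010\cdots0$ and $(1-o(1))N$ on $01\cdots1$.
- The loss NDCG-Loss2 of LambdaLoss [7], proposed as a tighter bound, uses $w_{ij}=\delta_{j-i}$. The ratio is $1$ on $010\cdots0$ and $\delta_1/\delta_{N-1}$ on $1\cdots101$.

We know of no earlier table with a sublinear factor, and of no earlier lower bound that covers all tables.

In the language of [2], $\Delta$ is a submodular function, and for $w\ge0$ the loss $R_w$ is a directed cut function. Devanur et al. [8] showed that cut functions approximate general non-negative submodular functions that vanish on the empty and full sets within $N^2/4$, and no better. The losses and distances of [9, 10] also weight pairs by rank, but there the weight of a pair depends on more of the ranking than its two positions. Our tables are fixed before the ranking is seen.

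## 2. DCG Error and Exact Pair-wise Loss

Let $m_k$ be the number of instances rated above $k$, and let $\gamma_k=G(k+1)-G(k)$. The goal of this section is to construct, for every discount, numbers $u^{(m)}_i\ge0$ such that

$$\Delta DCG=\sum_{i<j}\ \sum_{r_i\le k<r_j}\gamma_k\bigl(u_i^{(m_k)}+u_j^{(m_k)}\bigr).\tag{1}$$

We begin with the threshold decomposition of [1], written for general gains and discounts.

**Theorem 1.** *For the $L$-partite ranking problem, let $y^k_i=I[r_i>k]$. Then*

$$\Delta DCG=\sum_{k=0}^{L-2}\gamma_k\,\Delta(y^k),\qquad R_w=\sum_{k=0}^{L-2}\gamma_k\,R_w(y^k).$$

**Proof.** We have $G(r_i)=G(0)+\sum_k\gamma_ky_i^k$, and the ideal ranking sorts all the sequences $y^k$ at once. This gives the first equation. The second holds because $(1-y_i^k)y_j^k=I[r_i\le k<r_j]$. ∎

For $1\le m\le N-1$, define

$$u_j^{(m)}=\begin{cases}\dfrac{\sum_{t=j}^{m-1}(m-t)\,\delta_t}{(m-j)(m-j+1)},& j<m,\\[3mm] \delta_m/2,& j=m,\ m+1,\\[2mm] \dfrac{\sum_{t=m+1}^{j-1}(t-m)\,\delta_t}{(j-m)(j-m-1)},& j>m+1.\end{cases}\tag{2}$$

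Each of these numbers is half of a weighted average of gaps, so it is non-negative. We set $u^{(0)}=u^{(N)}=0$.

**Theorem 2.** *For the bipartite ranking problem with $m$ positive instances and any discount,*

$$\Delta(y)=\sum_{i<j}\bigl(u_i^{(m)}+u_j^{(m)}\bigr)\,I[y_i<y_j].$$

*If $2\le m\le N-2$, this is the only table with factor $1$ on these sequences, except that $\delta_m$ may be divided differently between $u_m^{(m)}$ and $u_{m+1}^{(m)}$.*

**Proof.** Both sides vanish for $m=0$ and $m=N$, so let $1\le m\le N-1$. Take any vector $u$ and put $w_{ij}=u_i+u_j$. Since $\sum_{i<j}(u_i+u_j)y_iy_j=(m-1)\sum_ju_jy_j$, we obtain

$$R_w(y)=\sum_jh_jy_j,\qquad h_j=\sum_{i<j}u_i+(j-m)u_j .$$

Both $R_w$ and $\Delta$ vanish on the ideal sequence. So they agree on all sequences with $m$ positives if and only if $h_j+d_j$ does not depend on $j$, that is,

$$(j-m+1)u_{j+1}-(j-m-1)u_j=\delta_j\qquad(1\le j<N).\tag{3}$$

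For $j=m$, this says $u_m+u_{m+1}=\delta_m$. For $j\ne m$, multiply by $j-m$ and put $z_j=(j-m)(j-m-1)u_j$. The equation becomes $z_{j+1}-z_j=(j-m)\delta_j$, where $z_m=z_{m+1}=0$. Hence the solutions of (3) are given by (2), up to the division of $\delta_m$.

It remains to show that for $2\le m\le N-2$, every exact table has the form $u_i+u_j$. Such tables are known as weak sum matrices in the linearization of quadratic $0$–$1$ problems [11], and the argument is the usual one.

Write $w_{ji}=w_{ij}$. If $R_w=\Delta$, then $\sum_{i<j}w_{ij}y_iy_j$ agrees with an affine function on the sequences with $m$ positives. Choose distinct positions $p,q,s,t$, and fix $m-2$ positives elsewhere. Place one more positive in $\{p,q\}$ and one in $\{s,t\}$. The alternating sum over these four sequences gives

$$w_{ps}+w_{qt}=w_{pt}+w_{qs}.$$

Therefore $u_i=(w_{ip}+w_{iq}-w_{pq})/2$ does not depend on the choice of distinct $p,q\ne i$. Computing $u_i$ from $\{j,p\}$ and $u_j$ from $\{i,p\}$ gives $u_i+u_j=w_{ij}$. ∎

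For example, let $d=(12,6,4,3)$ and $m=2$, so that $u^{(2)}=(3,1,1,\frac12)$. The sequence $0101$ has $\Delta=18-9=9$. Its misordered pairs $(1,2),(1,4),(3,4)$ have total weight $4+\frac72+\frac32=9$.

**Theorem 3.** *For the $L$-partite ranking problem, (1) holds for every gain and every discount.*

**Proof.** Apply Theorem 2 to each term $\Delta(y^k)$ in Theorem 1. ∎

For $NDCG^\beta$, every number in (2) equals $\frac12$, and (1) becomes the identity of [1]. For another example, take $d=(12,6,4,3)$, $G(r)=2^r-1$ and ratings $(0,2,0,1)$. Then $\Delta DCG=42-21=21$. Here $u^{(1)}=(3,3,1,\frac23)$, and the three misordered pairs contribute $16+\frac72+\frac32=21$.

## 3. $NDCG^\alpha$ and Position-weighted Loss

The weights in (1) use the class sizes. We now show that for a single table, the smallest possible factor for $NDCG^\alpha$ is exactly

$$\kappa=\frac{\sum_{j=1}^N(d_1-d_j)}{\sum_{j=1}^N(d_j-d_N)}=(1+o(1))\,\frac{\ln^2N}{\ln2}.\tag{4}$$

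The lower bound comes from two families of rankings that no table can tell apart on average.

**Lemma 1.** *Let $1\le a\le b\le N-1$, and let the discount be arbitrary. Suppose that a table has factor $C$ on all bipartite sequences with $a$ or $b$ positives. Then each of the sums*

$$\sum_{j=a}^{b+1}(d_a-d_j),\qquad \sum_{j=a}^{b+1}(d_j-d_{b+1})$$

*is at most $C$ times the other.*

**Proof.** For $a<j\le b+1$, the sequence $1^{a-1}0^{j-a}10^{N-j}$ has $a$ positives, error $d_a-d_j$ and loss $\sum_{i=a}^{j-1}w_{ij}$.

For $a\le i\le b$, the sequence $1^{i-1}01^{b+1-i}0^{N-b-1}$ has $b$ positives, error $d_i-d_{b+1}$ and loss $\sum_{j=i+1}^{b+1}w_{ij}$.

In each family the losses add up to $W=\sum_{a\le i<j\le b+1}w_{ij}$. So both sums lie between $W/C$ and $W$. ∎

With $C=1$ and $b=a+1$, the lemma gives $\delta_a=\delta_{a+1}$. Thus only linear discounts admit an exact single table. For $NDCG^\alpha$ truncated after position $T<N$, the choice $a=T$, $b=N-1$ gives $C\ge N-T$.

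The choice $a=1$, $b=N-1$ gives $C\ge\kappa$. We will match this bound for all discounts with the following property:

$$\delta_t>0,\qquad t\delta_t\text{ is non-increasing},\qquad \delta_{t+1}/\delta_t\text{ is non-decreasing}.\tag{5}$$

For such a discount, let $\kappa$ be the ratio in (4), and put

$$c_j=d_1-d_j,\qquad e_j=d_j-d_N,\qquad F_j=\sum_{i\le j}(\kappa e_i-c_i).$$

Then $F_N=0$. Also $\sum_je_j=\sum_tt\delta_t$ and $\sum_jc_j=\sum_t(N-t)\delta_t$. The gaps decrease, so $\kappa\ge1$.

**Lemma 2.** *Under (5), for $1\le j\le N-1$,*

$$e_jc_{j+1}\le\delta_jF_j\le\kappa\,e_jc_{j+1}.$$

**Proof.** *The left inequality.* Rescale the discount so that $\delta_j=1/j$. Put $n=N-1-j$ and

$$A=\sum_{t\le j}\delta_t,\qquad E=\sum_{t>j}\delta_t,\qquad P=\sum_{t\le j}t\delta_t,\qquad Q=\sum_{t>j}t\delta_t .$$

Clearly $A\le P$ and $jE\le Q\le NE$. Since $t\delta_t$ is non-increasing, we also have $P\ge j$ and $Q\le n$.

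Now $c_i=e_1-e_i$ and $e_1=A+E$. Moreover $\kappa+1=Ne_1/(P+Q)$ and $\sum_{i\le j}e_i=P+jE$. Therefore

$$F_j=(\kappa+1)(P+jE)-je_1=\frac{(A+E)X}{P+Q},\qquad X=(n+1)P+j(NE-Q).$$

Since $e_j=E+1/j$ and $c_{j+1}=A$, the inequality to be proved is

$$\frac{A}{A+E}\,(1+jE)(P+Q)\le X .$$

As $A\le P$, it suffices to prove it with $P$ in place of $A$. Expanding, with $N=j+n+1$, we get

$$\begin{aligned}&(P+E)X-P(1+jE)(P+Q)\\&\qquad=P(P-j)(n-jE)+jP(1+E)(n-Q)+(P+jE)(NE-Q).\end{aligned}$$

All three terms are non-negative.

*The right inequality.* Put $M_j=e_j/\delta_j$ and $H_j=\kappa M_jc_{j+1}-F_j$. We must show $H_j\ge0$. At the two ends, $H_1=0$ and $H_{N-1}=(\kappa-1)c_N\ge0$. With $\mu_j=M_{j+1}-M_j$, we have

$$H_{j+1}-H_j=c_{j+1}(1+\kappa\mu_j)\qquad(1\le j\le N-2).$$

The ratios $q_j=\delta_{j+1}/\delta_j$ lie in $(0,1]$ and are non-decreasing, and $M_j=1+q_jM_{j+1}$. So for $j\le N-3$,

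$$\mu_j=q_{j+1}M_{j+2}-q_jM_{j+1}\ge q_j\mu_{j+1}.$$

If $\mu_j<0$, this gives $\mu_{j+1}\le\mu_j/q_j\le\mu_j$. Hence once the sequence $H_j$ decreases, it keeps decreasing. Its minimum is therefore attained at one of its ends, and is non-negative. ∎

**Theorem 4.** *For the bipartite ranking problem with a discount satisfying (5), the smallest factor of a table on $\{0,1\}^N$ is exactly $\kappa$. It is attained by*

$$w_{ij}=\kappa\,e_i\,p_j\prod_{i<t<j}(1-p_t),\qquad p_j=\frac{c_j}{F_{j-1}}\quad(2\le j\le N).\tag{6}$$

**Proof.** Lemma 1 gives the lower bound. By Lemma 2 and $e_j\ge\delta_j$, we have $F_j\ge c_{j+1}>0$ for $1\le j<N$. So $0<p_j\le1$ and $w\ge0$. Also $p_N=1$, since $F_{N-1}=c_N$.

One can read (6) as a flow down the list. Position $i$ emits the amount $\kappa e_i$, and position $j$ absorbs the fraction $p_j$ of what reaches it.

First we compute the row and column sums. Let $S_j=\sum_{i\le j}\kappa e_i\prod_{i<t\le j}(1-p_t)$. Then $S_1=F_1$ and $S_j=(1-p_j)S_{j-1}+\kappa e_j$, so $S_j=F_j$ by induction. Together with $p_N=1$, this gives

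$$\sum_{i<j}w_{ij}=p_jF_{j-1}=c_j,\qquad \sum_{j>i}w_{ij}=\kappa e_i.\tag{7}$$

Next we show that $w_{ij}$ is non-increasing in each index. For the first index we need $e_{i+1}\le e_i(1-p_{i+1})$, which is the left inequality of Lemma 2. For the second we need $(1-p_j)p_{j+1}\le p_j$. Since $F_{j-1}-c_j=F_j-\kappa e_j$, this reads $(F_j-\kappa e_j)c_{j+1}\le c_jF_j$, which is the right inequality of Lemma 2.

Monotonicity and (7) give, for $i<j$,

$$\sum_{t=i}^{j-1}w_{tj}\ \ge\ c_j-\sum_{t<i}w_{ti}=d_i-d_j,\tag{8}$$

$$\sum_{t=i+1}^{j}w_{it}\ \le\ \kappa e_i-\sum_{t>j}w_{jt}=\kappa(d_i-d_j).\tag{9}$$

Finally, let $y$ have positives at $j_1<\dots<j_m$ and negatives at $i_1<\dots<i_{N-m}$. Then

$$\Delta(y)=\sum_{s=1}^m(d_s-d_{j_s})=\sum_{s=1}^{N-m}(d_{i_s}-d_{m+s}).$$

The positive at $j_s$ is preceded by $j_s-s$ negatives. By monotonicity, the total weight of these pairs is smallest when the negatives occupy positions $s,\dots,j_s-1$. By (8), it is at least $d_s-d_{j_s}$. Summing over $s$ gives $R_w(y)\ge\Delta(y)$.

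The negative at $i_s$ is followed by $m+s-i_s$ positives. The total weight of these pairs is largest when the positives occupy positions $i_s+1,\dots,m+s$. By (9), it is at most $\kappa(d_{i_s}-d_{m+s})$. Summing over $s$ gives $R_w(y)\le\kappa\Delta(y)$. ∎

For example, $d=(12,6,4,3)$ satisfies (5). The sequences $0100,0010,0001$ have total error $23$, and $0111,1011,1101$ have total error $13$. Each triple misorders every pair exactly once, and the optimal factor is $23/13$.

We now pass to the multi-partite problem. The second part of the next theorem shows that, with three ratings, even choosing a new table for each query gains nothing asymptotically.

**Theorem 5.** *For the $L$-partite ranking problem with $NDCG^\alpha$, the following hold.*

*(a) For all $N\ge2$ and $L\ge2$, the smallest factor of a table on all rating sequences is given by (4), and (6) attains it.*

*(b) Let $N\ge3$. Consider a query with one instance rated $2$, one rated $0$ and all others rated $1$. Any table with factor $C$ on the rankings of this one query satisfies*

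$$C\ge\frac{1+\sum_jc_j}{1+\sum_je_j}=(1-o(1))\,\kappa .$$

**Proof.** (a) By Theorem 1, a table has factor $C$ on all rating sequences if and only if it has factor $C$ on all bipartite ones. To apply Theorem 4, we check (5). We have

$$\delta_t=\ln2\int_1^2\frac{dz}{(t+z)\ln^2(t+z)}.\tag{10}$$

The integrand is log-convex in $t$, so the Cauchy–Schwarz inequality gives $\delta_{t+1}^2\le\delta_t\delta_{t+2}$.

The derivative in $t$ of $t/((t+z)\ln^2(t+z))$ has the sign of $z\ln(t+z)-2t$. This is negative for $t\ge2$ and $1\le z\le2$. Also $\delta_1>0.36>2\delta_2$. So $t\delta_t$ is non-increasing.

By (10), $t\delta_t\sim\ln2/\ln^2t$. Hence $\sum_je_j\sim N\ln2/\ln^2N$, while $\sum_jc_j\sim N$. This proves (4).

(b) Let $\mathrm{col}_p=\sum_{i<p}w_{ip}$ and $\mathrm{row}_q=\sum_{j>q}w_{qj}$. Put the rating $2$ at position $p$ and the rating $0$ at position $q\ne p$. By Theorem 1,

$$2c_p+e_q\le2\,\mathrm{col}_p+\mathrm{row}_q\le C(2c_p+e_q).$$

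In particular $C\ge1$. Taking $q=N$ gives $\mathrm{col}_p\ge c_p$ for $p<N$. Taking $p=1$ gives $\mathrm{row}_q\le Ce_q$ for $q>1$. The choices $(p,q)=(N,N-1)$ and $(2,1)$ then give

$$\mathrm{col}_N\ge c_N-\tfrac12(C-1)\delta_{N-1},\qquad \mathrm{row}_1\le Ce_1+2(C-1)\delta_1 .$$

The column sums and the row sums have the same total, and $2\delta_1+\frac12\delta_{N-1}<1$. Therefore $\sum_jc_j\le C\sum_je_j+C-1$. ∎

For $N=10$, $100$ and $1000$, the optimal factor is about $3.3$, $13.4$ and $38.5$.

## 4. $NDCG^\alpha$ and Class Sizes

Theorem 2 uses a separate table for each class size $m$, and Theorem 4 uses one table for all of them. Now suppose that $K$ tables are available, where multiples of a table count as different tables. Let $\kappa_K$ be the smallest $C$ achievable by $K$ tables such that, for every $m$, one of them has factor $C$ on the bipartite sequences with $m$ positives. For the classical discount and every fixed $K$, we will obtain

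$$\kappa_K=\Theta\bigl((\ln N)^{2^K/(2^K-1)}\bigr).\tag{11}$$

In this section, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $d_t$, $\delta_t$ are defined by their formulas for all $t\ge1$. Put $\ell_t=\ln(t+1)$. From (10) and the definition of $d_t$,

$$\delta_{2t}\asymp\delta_t\asymp\frac1{t\ell_t^2},\qquad \sum_{t\le s}t\delta_t\asymp\frac s{\ell_s^2},\qquad d_i-d_j=\ln2\cdot\frac{\ell_j-\ell_i}{\ell_i\ell_j}.\tag{12}$$

For $1\le a\le b$, define

$$B(a,b)=\frac{\ell_b}{\ell_a}\,(1+\ell_b-\ell_a).$$

This function decreases in $a$ and increases in $b$.

**Lemma 3.** *Let $1\le a\le b\le N-1$. A table with factor $C$ on the bipartite sequences with $a$ or $b$ positives has $C\gtrsim B(a,b)$. Conversely, some table has factor $\lesssim B(a,b)$ on all bipartite sequences with $a\le m\le b$ positives.*

**Proof.** *The lower bound.* If $\ell_b-\ell_a\le2$, then $B(a,b)\lesssim1\le C$. Otherwise, every $j$ with $b/2\le j\le b$ satisfies $\ell_j-\ell_a\ge(1+\ell_b-\ell_a)/3$. By (12), the first sum in Lemma 1 is then $\gtrsim b(1+\ell_b-\ell_a)/(\ell_a\ell_b)$. The second sum is at most $\sum_{t\le b}t\delta_t\lesssim b/\ell_b^2$. Hence $C\gtrsim B(a,b)$.

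*The table.* Define

$$w_{ij}=v_j+\frac{\max\{d_i-d_a,0\}}{\max\{j,a\}},\qquad v_j=\begin{cases}\delta_a,&j\le a,\\[1mm] \dfrac{d_a-d_j}{j-a},&j>a.\end{cases}$$

Let $y$ have positives at $j_1<\dots<j_m$, with $a\le m\le b$. Write $R_w=R'+R''$ according to the two terms of $w$, so that $R'=\sum_s(j_s-s)v_{j_s}$.

Let $\phi_t$ be the number of $s\le m$ with $s\le t<j_s$. Then $\Delta=\sum_t\delta_t\phi_t$. For $t\le m$, the number $\phi_t$ counts the negatives in the first $t$ positions.

It suffices to prove $\Delta\lesssim R_w\lesssim B(a,b)\Delta$, since we can then multiply $w$ by an absolute constant.

*The bound $R_w\lesssim B(a,b)\Delta$.* We claim that

$$v_j\lesssim B(a,b)\,\frac{d_s-d_j}{j-s}\qquad(s<j,\ s\le b).$$

For $j\le a$, this holds because the gaps decrease. For $j>a$, we have

$$v_j\lesssim\frac{1+\ell_j-\ell_a}{j\,\ell_a\ell_j},$$

by $v_j\le\delta_a$ when $j<2a$, and by $j-a\ge j/2$ otherwise. There are now two cases.

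- If $j\le2b$, then $(d_s-d_j)/(j-s)\ge\delta_j$, and $v_j/\delta_j\lesssim B(a,j)\lesssim B(a,b)$.
- If $j>2b$, then $(d_s-d_j)/(j-s)\ge(d_b-d_j)/j$ and $\ell_j-\ell_b\ge\ln2$. Hence
$$\frac{j\,v_j}{d_b-d_j}\lesssim\frac{\ell_b}{\ell_a}\cdot\frac{1+\ell_j-\ell_a}{\ell_j-\ell_b}\lesssim B(a,b).$$

This proves the claim, and summing it over the positives gives $R'\lesssim B(a,b)\Delta$. Since there are at most $b$ positives, we also have

$$R''\le\sum_{j=1}^b\frac1{\max\{j,a\}}\sum_{i<a,\ y_i=0}(d_i-d_a)\le\Bigl(1+\ln\frac ba\Bigr)\sum_{t<a}\delta_t\phi_t\lesssim B(a,b)\Delta .$$

*The bound $R_w\gtrsim\Delta$.* For $s<j$, we claim that

$$(j-s)v_j\gtrsim\sum_{t=s}^{j-1}\min\{\delta_t,\delta_a\}.$$

There are three cases.

- If $j\le2a$, then $v_j\ge\delta_{2a}\gtrsim\delta_a$.
- If $j>2a$ and $s\ge a$, the claim holds because the gaps decrease.
- If $j>2a$ and $s<a$, the left side is at least $d_a-d_j\ge a\delta_{2a}\gtrsim a\delta_a$. The right side is at most $a\delta_a+d_a-d_j$.

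Write $\Delta=U+V$, where $U=\sum_{t\ge a/2}\delta_t\phi_t$ and $V=\sum_{t<a/2}\delta_t\phi_t$. The claim and (12) give $R'\gtrsim U$.

If at least $a/4$ positives lie at positions in $[a/2,a]$, then

$$R''\ge\frac14\sum_{i<a/2,\ y_i=0}(d_i-d_a)\ge\frac V4 .$$

Otherwise $\phi_a>a/4$, so $\phi_t>a/8$ for $7a/8\le t\le a$. Then, by (12) and $\phi_t\le t$,

$$U\ge\frac{a^2\delta_a}{64}\gtrsim\sum_{t\le a}t\delta_t\ge V .$$

In both cases $R_w\gtrsim U+V=\Delta$. ∎

**Theorem 6.** *For the bipartite ranking problem with the classical discount, (11) holds for every fixed $K\ge1$. Moreover, $\kappa_K\gtrsim(\ln N)/K$ for all $K$, and $\kappa_K\lesssim1$ for $K=\lceil\log_2N\rceil$.*

**Proof.** Suppose that $K$ tables achieve factor $C$. For each table that is used, take the interval between the smallest and the largest $m\in\{1,\dots,N-1\}$ that it serves. These intervals cover $\{1,\dots,N-1\}$, and each has $B\lesssim C$ by Lemma 3.

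Shrink them to a partition into intervals $[a_k,a_{k+1}-1]$, where $1=a_1<\dots<a_{K'+1}=N$ and $K'\le K$. Shrinking does not increase $B$. Put $\lambda_k=\ell_{a_k}$. Since $\ell_{b+1}\le\min\{2\ell_b,\ \ell_b+1\}$, there is a number $D$ with $1\le D\lesssim C$ such that

$$\lambda_{k+1}(\lambda_{k+1}-\lambda_k)\le D\lambda_k\qquad(1\le k\le K').$$

In particular $\lambda_{k+1}\le\lambda_k+\sqrt{D\lambda_k}$. Starting from $\lambda_1<1$, induction gives $\lambda_{k+1}\le2^kD^{1-2^{-k}}$. Thus $\ln N\le2^KD^{1-2^{-K}}$, which is the lower bound in (11).

We also have $\lambda_{k+1}-\lambda_k\le D$. So $\ln N\le2KD$, which gives $\kappa_K\gtrsim(\ln N)/K$.

For the upper bound in (11), put

$$D=(\ell_N/\ell_1)^{2^K/(2^K-1)},\qquad \theta_k=\ell_1D^{1-2^{-k}},$$

so that $\theta_0=\ell_1$ and $\theta_K=\ell_N$. For $1\le k\le K$, let the $k$-th group consist of the $m$ with $\theta_{k-1}\le\ell_m<\theta_k$. If it is a non-empty interval $[a,b]$, then

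$$B(a,b)\lesssim\ell_b^2/\ell_a\le\theta_k^2/\theta_{k-1}=\ell_1D .$$

Lemma 3 supplies one table for each group.

Finally, $B(a,2a-1)\lesssim1$. So the $\lceil\log_2N\rceil$ dyadic groups of $\{1,\dots,N-1\}$ give a constant factor. ∎

By Theorem 1, the same bounds hold for the $L$-partite problem when threshold $k$ uses the table assigned to $m_k$. For example, one, two and three tables give factors of order $\ln^2N$, $\ln^{4/3}N$ and $\ln^{8/7}N$. The linear NDCG needs no information about the class sizes, while for the classical NDCG, $\log_2\ln N\pm O(1)$ bits per threshold are necessary and sufficient for a constant factor.
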